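# The Sample Complexity of Inferring the $\mathcal L_2$-gain, to Within One Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound on the $\mathcal L_2$-gain computed from experiments allows one to apply the small gain theorem without a model of the plant. Sharf showed that for Lipschitz systems, computing such a bound and approximating the whole system have the same sample complexity, up to multiplicative constants that depend on the set of inputs. We remove these constants. For every closed convex input set avoiding the origin, of finite or infinite dimension, approximation takes exactly as many samples as a certain cover has points. Gain estimation at the same tolerance takes that number or one more, and the extra sample is sometimes necessary. For arbitrary compact input sets of positive volume in finite dimension, we show that the ratio of the two sample complexities tends to one with the tolerance, and we find their common leading term.

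## I. Introduction

Input-output methods certify a feedback loop from a few numbers attached to the plant, the $\mathcal L_2$-gain among them. This makes it attractive to infer those numbers from experiments and skip identification. For linear systems, one can use a single sufficiently rich trajectory [1] or a sequence of designed experiments [2], and lower bounds under noise are known for finite impulse response filters [3]. For nonlinear systems with a known Lipschitz constant, guaranteed gain bounds come from sampling a net of inputs [4], and can be refined by further experiments [5].

Sharf [6] asked whether skipping identification saves data. Let $\mathcal N_{\mathcal L_2}$ be the number of samples needed to overestimate the gain of an $L$-Lipschitz system within $\varepsilon$. Let $\mathcal N_{\rm op}$ be the number needed to find an $L$-Lipschitz model within $\varepsilon$ of the system in the operator norm. The main theorem of [6] states that
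$$C_1\mathcal N_{\rm op}\le \mathcal N_{\mathcal L_2}\le C_2\mathcal N_{\rm op}\tag{1}$$
for $\varepsilon<cL$, where $c<1$, when the input set $\mathcal U$ is compact and has nonempty interior in a finite-dimensional subspace. The constants depend on $\mathcal U$ and $c$, and the proof leaves a gap between them that is exponential in the dimension. Thus (1) does not exclude an enormous saving for inputs with many degrees of freedom. We know of no later sharpening.

A scalar analogue is classical. Maximizing a real Lipschitz function is, in the worst case, as hard as approximating it, and both tasks reduce to covering the domain [7], [8]. Instance-dependent bounds for certified maximization appear in [9], [10]. These results do not settle our problem, for two reasons. The Lipschitz constant of $\|H(u)\|/\|u\|$ depends on the unknown gain, for which no prior bound is given. Also, the model is vector-valued and must keep the constant $L$, while a general Lipschitz interpolant is only guaranteed to have twice the optimal error.

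In this paper we overcome both difficulties. For closed convex $\mathcal U$ and all $\varepsilon<L$ we prove
$$\mathcal N_{\rm op}\le \mathcal N_{\mathcal L_2}\le \mathcal N_{\rm op}+1,$$
and identify $\mathcal N_{\rm op}$ exactly (Theorem 4). For a convex body with a central ball removed, we obtain (1) with $C_1=1/2$ and $C_2=2$ in every dimension. Universal constants are impossible for general sets. Nevertheless, on every set allowed in (1) we prove $\mathcal N_{\mathcal L_2}/\mathcal N_{\rm op}\to1$ as $\varepsilon/L\to0$, with an explicit leading term (Theorem 5).

*Notation:* $\mathcal L_2$ is the real Hilbert space of square-integrable signals on a fixed time interval, and ${\rm Lip}_L(\mathcal U,\mathcal L_2)$ is the set of $L$-Lipschitz maps from $\mathcal U$ to $\mathcal L_2$. For a finite nonempty set $S$, put $\rho_S(x)=\min_{v\in S}\|x-v\|$. The nearest-point projection onto a closed convex set $K$ is $\Pi_K$. In a finite-dimensional subspace, ${\rm vol}$ denotes Lebesgue measure in orthonormal coordinates.

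## II. Background and Problem Formulation

We work in the model of [6]. The admissible inputs form a nonempty set $\mathcal U\subseteq\mathcal L_2$, and we always assume $\inf_{u\in\mathcal U}\|u\|>0$. A system is a map $H\in{\rm Lip}_L(\mathcal U,\mathcal L_2)$. Its gain, or operator norm, is the finite number
$$\|H\|=\sup_{u\in\mathcal U}\frac{\|H(u)\|}{\|u\|}.$$

**Definition 1.** An *$N$-sample algorithm*, $N\ge1$, picks $u_1,\dots,u_N\in\mathcal U$ in turn and observes $y_i=H(u_i)$. Each choice, and the final output, is a deterministic function of the preceding observations. The algorithm is *non-adaptive* if its inputs are fixed in advance.

**Definition 2.** Let $\varepsilon,L>0$.

i) $\mathcal N_{\mathcal L_2}(\mathcal U,\varepsilon,L)$ is the least $N$ for which some $N$-sample algorithm returns, for every $H\in{\rm Lip}_L(\mathcal U,\mathcal L_2)$, a number $\hat\gamma$ with $\|H\|\le\hat\gamma\le\|H\|+\varepsilon$.

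ii) $\mathcal N_{\rm op}(\mathcal U,\varepsilon,L)$ is the least $N$ for which some $N$-sample algorithm returns, for every such $H$, a model $G\in{\rm Lip}_L(\mathcal U,\mathcal L_2)$ with $\|H-G\|\le\varepsilon$.

Either quantity is infinite when there is no such algorithm.

**Remark 1.** Dividing all outputs by $L$ shows that both quantities depend on $\varepsilon$ and $L$ only through $\delta=\varepsilon/L$. We assume $0<\delta<1$ throughout. In proofs and examples we take $L=1$ and $\varepsilon=\delta$.

Our non-asymptotic results concern the following input sets.

**Definition 3.** The set $\mathcal U$ is

i) *radial* if, for some $\mu>0$, all its elements have norm at least $\mu$, and $su\in\mathcal U$ whenever $u\in\mathcal U$ and $\mu/\|u\|\le s\le1$;

ii) a *shell* if $\mathcal U=\{u\in K:\|u\|\ge\mu\}$, where $\mu>0$ and $K$ is a closed convex subset of a finite-dimensional subspace $F$ with $K\supseteq\{x\in F:\|x\|\le\mu\}$.

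Every shell is radial. Bounds on amplitude, bandwidth and energy define a convex set containing $0$. Deleting its inputs of norm below $\mu$, as in [4], [6], leaves a radial set.

## III. The Relative Cover Index

The projective distance of [6] describes the region controlled by a sample up to a distortion of the radius. To count samples exactly, we use an asymmetric notion, with centers that are themselves admissible.

**Definition 4.** The *cell* of $c\in\mathcal U$ is $\mathcal C(c)=\{u\in\mathcal U:\|u-c\|\le\delta\|u\|\}$. A finite set $S\subseteq\mathcal U$ is a *relative $\delta$-cover* if its cells cover $\mathcal U$, that is, if $\rho_S(u)\le\delta\|u\|$ on $\mathcal U$. The *relative cover index* $\mathcal M(\mathcal U,\delta)$ is the least size of such a set, or $\infty$ if none exists.

This section provides two tools for working with cells, one for each problem. For the gain, suppose a sample at $v$ shows that $\|H(v)\|\le g\|v\|$. It then certifies $\|H(u)\|\le(g+\delta)\|u\|$ at every $u$ satisfying
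$$g\|v\|+\|u-v\|\le(g+\delta)\|u\|.\tag{2}$$
With
$$a=\frac{\|u-v\|}{\|u\|},\qquad b=\frac{\|v\|}{\|u\|}-1,\tag{3}$$
condition (2) reads $a+gb\le\delta$. We first give quadratic conditions that imply it.

**Proposition 1.** *Let $a,\gamma\ge0$, $b\in\mathbb R$ and $\beta=\delta\gamma$.*

*i) If $a^2+2\beta b\le\delta^2$, then $a+\gamma b\le\delta$.*

*ii) If $(1+\beta)a^2+\beta(2b+b^2)\le\delta^2$, then $a+gb\le\delta$ for all $g\in[\gamma,(1+\delta)\gamma]$.*

*Proof.* Part i) follows from $2\delta(a+\gamma b)\le\delta^2+a^2+2\beta b$.

In part ii), the hypothesis implies that of i), which settles the case $b\le0$. Let $b>0$ and $s=(1+\delta)\gamma=\gamma+\beta$. It suffices to show $a\le\delta-sb$. The hypothesis gives $\gamma b\le\delta/2$, so $\delta-sb\ge0$. Expanding, and using $\delta s=\beta(1+\delta)$, we find
$$(1+\beta)(\delta-sb)^2+\beta(2b+b^2)-\delta^2=\beta\big(\delta-(1+s)b\big)^2+s(\gamma-\beta)b^2.$$
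The right side is nonnegative. Hence $a>\delta-sb$ would contradict the hypothesis. ∎

It follows that one sample, moved toward the origin by a suitable amount, serves an entire cell for a whole range of gains.

**Proposition 2.** *Let $\mathcal U$ be closed and convex, or radial. For every $c\in\mathcal U$ and $\gamma\ge0$ there is a point $v=v(c,\gamma)\in\mathcal U$ such that (2) holds for all $u\in\mathcal C(c)$ and all $g\in[\gamma,(1+\delta)\gamma]$.*

*Proof.* Put $\beta=\delta\gamma$ and $q(x)=\|x-c\|^2+\beta\|x\|^2$. Up to an additive constant, $q(x)$ equals $(1+\beta)\|x-c/(1+\beta)\|^2$.

If $\mathcal U$ is closed and convex, take $v=\Pi_{\mathcal U}(c/(1+\beta))$. For $u\in\mathcal C(c)$, the projection inequality gives
$$q(v)+(1+\beta)\|u-v\|^2\le q(u)\le(\delta^2+\beta)\|u\|^2.\tag{4}$$
Since $q(v)\ge\beta\|v\|^2$, dividing by $\|u\|^2$ yields the hypothesis of Proposition 1 ii).

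If $\mathcal U$ is radial, put $\beta'=\min\{\beta,\|c\|/\mu-1\}$ and $v=c/(1+\beta')\in\mathcal U$. Then (4) holds with $\beta'$ in place of $\beta$, also in the definition of $q$. If $\beta'=\beta$, we conclude as before. Otherwise $\|v\|=\mu\le\|u\|$, so $b\le0$. Proposition 1, applied with $\gamma'=\beta'/\delta\le\gamma$, then gives $a+gb\le a+\gamma'b\le\delta$ for every $g\ge\gamma$. ∎

The second tool builds a Lipschitz model. It adapts the convex-analytic constructions of Kirszbraun extensions in [11], [12]; see [13] for a proximal form of the latter. What we add is a constraint set $K$, a penalty $\psi$, and the error bound they lead to.

**Proposition 3.** *Let $K\supseteq\mathcal U$ be closed and convex, let $\psi:K\to\mathbb R$ be continuous and convex, and let $S=\{u_1,\dots,u_N\}\subseteq\mathcal U$. From the samples on $S$ of any $H\in{\rm Lip}_1(\mathcal U,\mathcal L_2)$, one can construct $G\in{\rm Lip}_1(\mathcal U,\mathcal L_2)$ such that, for all $u\in\mathcal U$,*
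$$\|H(u)-G(u)\|^2\le\psi(u)+\sup_{x\in K}\Big[\rho_S(x)^2-\psi(x)-3\|x-u\|^2\Big].\tag{5}$$

*Proof.* For $(x,z)\in K\times\mathcal L_2$, define
$$\Phi(x,z)=\max_i\big\{\|z-y_i\|^2-\|x-u_i\|^2\big\},$$
$$J_u(x,z)=\Phi(x,z)+\psi(x)+2\|x-u\|^2.$$
The function $\Phi(x,z)-\|z\|^2+\|x\|^2$ is a maximum of finitely many continuous affine functions. Therefore $J_u(x,z)-\|x\|^2-\|z\|^2$ is continuous and convex. Consequently, $J_u$ has a unique minimizer $(X(u),G(u))$ on $K\times\mathcal L_2$, and
$$J_u(x,z)\ge J_u(X(u),G(u))+\|x-X(u)\|^2+\|z-G(u)\|^2\tag{6}$$
on that set. This defines $G$ from the data alone.

To see that $G$ is $1$-Lipschitz, take $u,u'\in\mathcal U$, and write $\Delta u=u-u'$, $\Delta X=X(u)-X(u')$ and $\Delta G=G(u)-G(u')$. Apply (6) for $u$ at the minimizer of $J_{u'}$, apply it for $u'$ at the minimizer of $J_u$, and add. As $J_u-J_{u'}$ equals $-4\langle x,\Delta u\rangle$ plus a constant, we obtain
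$$2\|\Delta X\|^2+2\|\Delta G\|^2\le4\langle\Delta X,\Delta u\rangle.$$
Hence $\|\Delta G\|^2\le\|\Delta u\|^2-\|\Delta X-\Delta u\|^2\le\|\Delta u\|^2$.

For the error, the Lipschitz property of $H$ gives $\Phi(u,H(u))\le0$, so $J_u(u,H(u))\le\psi(u)$. Choosing the sample nearest to $x$ shows that $\Phi(x,z)\ge-\rho_S(x)^2$. Thus (6), at the point $(u,H(u))$ and with $X=X(u)$, yields
$$\psi(u)\ge-\rho_S(X)^2+\psi(X)+3\|X-u\|^2+\|H(u)-G(u)\|^2.$$
This implies (5). ∎

## IV. Sample Complexity Bounds

We now compare both sample complexities with $\mathcal M(\mathcal U,\delta)$. The lower bound is the distance-function argument of [6], which goes back to [7], stated for our cover index.

**Theorem 1.** *For every input set $\mathcal U$, both $\mathcal N_{\mathcal L_2}(\mathcal U,\varepsilon,L)$ and $\mathcal N_{\rm op}(\mathcal U,\varepsilon,L)$ are at least $\mathcal M(\mathcal U,\varepsilon/L)$.*

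*Proof.* Run a correct algorithm on the zero system, and let $S$ be the set of inputs it picks. Fix $f\in\mathcal L_2$ of norm one. The systems $H_\pm(u)=\pm\rho_S(u)f$ are $1$-Lipschitz and vanish on $S$. The algorithm therefore makes the same choices, and returns the same output, on $0$, $H_+$ and $H_-$.

For gain estimation, this gives $\|H_+\|\le\hat\gamma\le\delta$. For approximation, it gives $2\|H_+\|\le\|H_+-G\|+\|G-H_-\|\le2\delta$. In both cases $\|H_+\|\le\delta$, which says that $S$ is a relative $\delta$-cover. ∎

For the upper bound on the gain, Proposition 2 tells us where to sample once we know roughly what ratio we will see. We guess that ratio to be the largest one seen so far, in the spirit of Dinkelbach's method for fractional programs [14]. The guess may be wrong in many cells, but we show that only the last wrong guess needs repair.

**Theorem 2.** *If $\mathcal U$ is closed and convex, or radial, then*
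$$\mathcal N_{\mathcal L_2}(\mathcal U,\varepsilon,L)\le\mathcal M(\mathcal U,\varepsilon/L)+1.$$

*Proof.* We may assume that $M=\mathcal M(\mathcal U,\delta)$ is finite. Let $c_1,\dots,c_M$ be a relative $\delta$-cover. The algorithm keeps a *record*, initially $0$. If the current record is $\gamma$, a *visit* to $c$ samples $H$ at $v=v(c,\gamma)$ and updates the record to
$$\gamma^+=\max\{\gamma,\|H(v)\|/\|v\|\}.$$
Call the visit a *jump* if $\gamma^+>(1+\delta)\gamma$. The algorithm is as follows.

1. Visit $c_1,\dots,c_M$ in order.
2. If a jump occurred, make one more visit to the center at which the last jump occurred.
3. Return $\hat\gamma=\Gamma+\delta$, where $\Gamma$ is the final record.

At most $M+1$ samples are used, and $\Gamma\le\|H\|$. It remains to prove $\|H\|\le\Gamma+\delta$.

Consider a visit to $c$, and let $u\in\mathcal C(c)$. The Lipschitz property gives
$$\|H(u)\|\le\gamma^+\|v\|+\|u-v\|.\tag{7}$$
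Call the visit *settled* if it is not a jump, or if some later visit is a jump. We claim that a settled visit implies $\|H(u)\|\le(\Gamma+\delta)\|u\|$.

If the visit is not a jump, Proposition 2 applies with $g=\gamma^+\le\Gamma$, and the claim follows from (7).

Suppose instead that a later visit is a jump. The record never decreases, so $\Gamma\ge(1+\delta)\gamma^+$. Proposition 2 with $g=\gamma$ gives
$$\gamma\|v\|+\|u-v\|\le(\gamma+\delta)\|u\|.$$
Together with $\|u-v\|\ge\|v\|-\|u\|$, this implies $\|v\|\le(1+\delta)\|u\|$. Inserting both bounds in (7),
$$\frac{\|H(u)\|}{\|u\|}\le\gamma+\delta+(\gamma^+-\gamma)(1+\delta)\le(1+\delta)\gamma^++\delta\le\Gamma+\delta.$$
This proves the claim.

Every visit in step 1 is settled, except possibly the last jump. If the visit in step 2 is a jump, it makes that earlier visit settled. If it is not a jump, it is itself a settled visit to the same center. Thus every center has a settled visit. Since the cells cover $\mathcal U$, we conclude that $\|H\|\le\Gamma+\delta$. ∎

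We turn to approximation.

**Theorem 3.** *If $\mathcal U$ is closed and convex, then $\mathcal N_{\rm op}(\mathcal U,\varepsilon,L)\le\mathcal M(\mathcal U,\varepsilon/L)$. If $\mathcal U$ is a shell, then $\mathcal N_{\rm op}(\mathcal U,\varepsilon,L)\le2\mathcal M(\mathcal U,\varepsilon/L)$. Non-adaptive algorithms achieve both bounds.*

*Proof.* We may assume the cover index is finite. Let $S_0$ be a smallest relative $\delta$-cover.

If $\mathcal U$ is closed and convex, apply Proposition 3 with $S=S_0$, $K=\mathcal U$ and $\psi(x)=\delta^2\|x\|^2$. Since $\rho_S^2\le\psi$ on $K$, inequality (5) gives $\|H(u)-G(u)\|\le\delta\|u\|$.

If $\mathcal U$ is a shell, take $K,F,\mu$ from Definition 3, and put
$$S=S_0\cup\{\mu c/\|c\|:c\in S_0\},\qquad\psi(x)=\delta^2\max\{\|x\|^2,\mu^2\}.$$
The function $\psi$ is convex and equals $\delta^2\|u\|^2$ on $\mathcal U$. It therefore suffices to show that the bracket in (5) is nonpositive for all $x\in K$ and $u\in\mathcal U$. This is clear for $x\in\mathcal U$.

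Otherwise, write $x=s\hat x$ with $0\le s<1$, $\hat x\in F$ and $\|\hat x\|=\mu$. Then $\hat x\in\mathcal U$, so $\|\hat x-c\|\le\delta\mu$ for some $c\in S_0$. The point $p=\mu c/\|c\|\in S$ is the projection of $c$ onto the ball of radius $\mu$ about $0$, whence $\|\hat x-p\|\le\delta\mu$. Using $\|\hat x\|=\|p\|=\mu$ and $(1-s)\mu\le\|u\|-\|x\|$, we get
$$\rho_S(x)^2\le\|x-p\|^2=s\|\hat x-p\|^2+(1-s)^2\mu^2\le\psi(x)+\|x-u\|^2,$$
as required. ∎

Theorems 1–3 together give our first main result. It needs neither compactness nor a small tolerance, and its bounds do not involve the dimension.

**Theorem 4.** *Let $0<\varepsilon<L$. Abbreviate $\mathcal M=\mathcal M(\mathcal U,\varepsilon/L)$, and evaluate both sample complexities at $(\mathcal U,\varepsilon,L)$.*

*i) If $\mathcal U$ is closed and convex, then $\mathcal N_{\rm op}=\mathcal M$ and*
$$\mathcal N_{\rm op}\le\mathcal N_{\mathcal L_2}\le\mathcal N_{\rm op}+1.$$

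*ii) If $\mathcal U$ is radial, then $\mathcal M\le\mathcal N_{\mathcal L_2}\le\mathcal M+1\le\mathcal N_{\rm op}+1$.*

*iii) If $\mathcal U$ is a shell, then*
$$\tfrac12\mathcal N_{\rm op}\le\mathcal N_{\mathcal L_2}\le\mathcal N_{\rm op}+1.$$

*Proof.* Theorems 1 and 2 give $\mathcal M\le\mathcal N_{\mathcal L_2}\le\mathcal M+1$ and $\mathcal M\le\mathcal N_{\rm op}$ in all three cases. Theorem 3 adds $\mathcal N_{\rm op}\le\mathcal M$ in case i) and $\mathcal N_{\rm op}\le2\mathcal M$ in case iii). ∎

On a convex input set, then, estimating the gain does not save even one sample over learning a Lipschitz model to the same tolerance.

**Remark 2.** Both bounds in part i) are attained for every $\delta\in(0,1)$. A one-point set attains the lower bound. For the upper bound, fix a unit vector $e$ and let
$$\mathcal U=\Big\{se:\tfrac1{1+\delta}\le s\le\tfrac1{1-\delta}\Big\}.$$
Checking the endpoints shows that $\{e\}$ is the only one-point relative $\delta$-cover. Hence $\mathcal N_{\rm op}=1$, and by the proof of Theorem 1, a correct one-sample gain estimator must sample $e$. The $1$-Lipschitz systems $se\mapsto se$ and $se\mapsto(2-s)e$ agree at $e$. The first has gain $1$, and the second has gain at least $1+2\delta$. No estimate is correct for both, so $\mathcal N_{\mathcal L_2}=2$.

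**Remark 3.** Without an assumption on the shape of $\mathcal U$, no universal $C_2$ exists in (1). Fix $\delta$ and $m$. Let $e_0,\dots,e_m$ be orthonormal, and put
$$\omega=\sqrt{1+\delta^2},\qquad c=\omega^2e_0,\qquad w_k=e_0+\delta e_k\quad(1\le k\le m).$$
Then $\|w_k\|=\omega$, $\|w_k-c\|=\delta\omega$, and $\|w_k-w_l\|=\sqrt2\delta$ for $k\ne l$. Let $B$ be a closed ball about $c$ in ${\rm span}\{e_0,\dots,e_m\}$, with positive radius less than both $\omega^2-\omega$ and $\delta(\omega-1/\sqrt2)$. The set $\mathcal U=B\cup\{w_1,\dots,w_m\}$ meets the assumptions of (1). It equals the cell of $c$, so the constant model $H(c)$ shows that $\mathcal N_{\rm op}=1$.

Let $H_0$ equal $Ae_0$ at every $w_k$ and $(A+\delta/\sqrt2)e_0$ on $B$. Obtain $H_j$ from $H_0$ by changing the value at $w_j$ to $(A+\sqrt2\delta)e_0$. All these systems are $1$-Lipschitz. Since $\min_{u\in B}\|u\|>\omega$, we have $\|H_0\|=A/\omega$ for large $A$. On the other hand, $\omega<\sqrt2$ gives
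$$\|H_j\|\ge(A+\sqrt2\delta)/\omega>\|H_0\|+\delta.$$
A correct algorithm run on $H_0$ must therefore sample every $w_j$, so $\mathcal N_{\mathcal L_2}\ge m$.

## V. Asymptotics for General Input Sets

Remark 3 varies the set while fixing the tolerance. We now fix the set and let $\delta\to0$, and find that no assumption on the shape is needed. In this section $\mathcal U$ is a compact subset of an $n$-dimensional subspace $F$, with $n\ge1$, $0\notin\mathcal U$ and ${\rm vol}(\mathcal U)>0$. We write $\mu$ and $R$ for the least and greatest norms of its elements, and set
$$W(\mathcal U)=\int_{\mathcal U}\frac{du}{\|u\|^n}.$$

We use one result from the literature. For compact $A\subset F$, let $N(A,r)$ be the least number of closed balls of radius $r$ that cover $A$. There is a constant $\kappa_n\in(0,\infty)$, depending only on $n$, such that
$$\lim_{r\to0}r^nN(A,r)=\kappa_n{\rm vol}(A),\tag{8}$$
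whether or not the centers are required to lie in $A$. This is due to Kolmogorov and Tikhomirov [15] for Jordan measurable sets. For all compact sets it is [16, Theorem 4], stated there in terms of covering radii. The constant $\kappa_n$ is the least density of a covering of $\mathbb R^n$ by equal balls, divided by the volume of the unit ball. Thus $\kappa_1=1/2$ and, by [17], $\kappa_2=2/\sqrt{27}$.

**Proposition 4.** $\displaystyle\lim_{\delta\to0}\delta^n\mathcal M(\mathcal U,\delta)=\kappa_nW(\mathcal U)$.

*Proof.* Tile $F$ by closed cubes of side $s<1$. Let $A_j$ be their nonempty intersections with $\mathcal U$, and let $\mu_j=\min_{A_j}\|u\|$. Cover each $A_j$ by balls of radius $\delta\mu_j$ centered in $A_j$. The centers form a relative $\delta$-cover, so (8) gives
$$\limsup_{\delta\to0}\delta^n\mathcal M(\mathcal U,\delta)\le\kappa_n\sum_j{\rm vol}(A_j)\mu_j^{-n}.$$

Next, shrink each cube about its center by the factor $1-s$. Let $A_j'$ be the nonempty intersections of the shrunken cubes with $\mathcal U$, and let $R_j=\max_{A'_j}\|u\|$. In any relative $\delta$-cover, the points within $\delta R_j$ of $A_j'$ are the centers of a cover of $A_j'$ by balls of radius $\delta R_j$. For small $\delta$ these groups of points are disjoint. Hence
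$$\liminf_{\delta\to0}\delta^n\mathcal M(\mathcal U,\delta)\ge\kappa_n\sum_j{\rm vol}(A'_j)R_j^{-n}.$$
As $s\to0$, the volume lost by shrinking tends to zero. By uniform continuity of $\|u\|^{-n}$ on $\mathcal U$, both sums tend to $W(\mathcal U)$. ∎

The next proposition replaces convexity by a local condition on the samples: each input is either surrounded by them or unusually close to one.

**Proposition 5.** *Let $S\subseteq\mathcal U$ be finite. Suppose that every $u\in\mathcal U$ satisfies one of the following:*

*(A) $\rho_S(x)\le\frac{\delta}{1+\delta}\|u\|$ for all $x\in F$ with $\|x-u\|\le\delta\|u\|$;*

*(B) $\rho_S(u)\le\frac\delta2\|u\|$.*

*Then the samples on $S$ suffice for both problems of Definition 2 when $\varepsilon/L=\delta$.*

*Proof.* For approximation, apply Proposition 3 with $K=F$ and $\psi=0$. Put $r=\delta\|u\|$ and $t=\|x-u\|$. We must show that $\rho_S(x)^2-3t^2\le r^2$ for all $x\in F$. Under (A) this is clear for $t\le r$. For $t>r$ we have $\rho_S(x)\le r+t$, and
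$$(r+t)^2-3t^2=r^2+2t(r-t)\le r^2.$$
Under (B), the quantity is at most $(r/2+t)^2-3t^2\le3r^2/8$.

For the gain, return the supremum $\hat\gamma$ of $\|H'\|$ over all $H'\in{\rm Lip}_1(\mathcal U,\mathcal L_2)$ that agree with the data. Clearly $\hat\gamma\ge\|H\|$. Put $\gamma=\|H\|$, and fix such an $H'$ and a point $u\in\mathcal U$. It suffices to prove $\|H'(u)\|\le(\gamma+\delta)\|u\|$. Under (B), this follows from $\|H'(u)-H(u)\|\le2\rho_S(u)$.

Under (A), let $\gamma_0=\min\{\gamma,1\}$, $\beta=\delta\gamma_0$ and $x=u/(1+\beta)$. Then $\|x-u\|\le\delta\|u\|$, so some $v\in S$ satisfies
$$\|v-x\|\le\frac{\delta}{1+\delta}\|u\|\le\delta\|x\|.$$
Completing the square gives
$$\|u-v\|^2+\beta\big(\|v\|^2-\|u\|^2\big)=(1+\beta)\|v-x\|^2-\frac{\beta^2}{1+\beta}\|u\|^2\le\delta^2\|u\|^2.$$
In the notation (3), this implies $a^2+2\beta b\le\delta^2$. By Proposition 1 i), $a+\gamma_0b\le\delta$. If $\gamma>1$, then $\beta=\delta$ and $\|v\|\le(1+\delta)\|x\|=\|u\|$, so $b\le0$. Thus $a+\gamma b\le\delta$ in either case, and
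$$\|H'(u)\|\le\|H(v)\|+\|u-v\|\le\gamma\|v\|+\|u-v\|\le(\gamma+\delta)\|u\|.\qquad∎$$

We can now prove our second main result, which applies to every input set allowed in (1).

**Theorem 5.** *Let $\mathcal U$ be a compact set of positive volume in an $n$-dimensional subspace of $\mathcal L_2$, with $0\notin\mathcal U$. As $\varepsilon/L\to0$, both $\mathcal N_{\mathcal L_2}(\mathcal U,\varepsilon,L)$ and $\mathcal N_{\rm op}(\mathcal U,\varepsilon,L)$ equal*
$$(1+o(1))\,\kappa_n\left(\frac L\varepsilon\right)^n\int_{\mathcal U}\frac{du}{\|u\|^n}.$$
*In particular, their ratio tends to one. A single non-adaptive set of samples of this size solves both problems.*

*Proof.* The lower bounds follow from Theorem 1 and Proposition 4. For the upper bounds, fix $\eta\in(0,1/2)$, and let $S'$ be a smallest relative $(1-2\eta)\delta$-cover. By Proposition 4,
$$\delta^n|S'|\to(1-2\eta)^{-n}\kappa_nW(\mathcal U).$$

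Call $u\in\mathcal U$ *deep* if every $x\in F$ with $\|x-u\|\le\delta\|u\|$ lies within $\eta\delta\mu$ of $\mathcal U$. For such $u$ and $x$, choose $w\in\mathcal U$ with $\|w-x\|\le\eta\delta\mu$. Then $\|w\|\le(1+2\delta)\|u\|$, and
$$\rho_{S'}(x)\le\|x-w\|+\rho_{S'}(w)\le\big[\eta+(1-2\eta)(1+2\delta)\big]\delta\|u\|.$$
The bracket tends to $1-\eta$, so it is at most $1/(1+\delta)$ for small $\delta$. Deep points then satisfy (A) for any $S\supseteq S'$.

Among the points of $\mathcal U$ that are not deep, choose a maximal subset $S''$ with pairwise distances greater than $\delta\mu/2$. By maximality, all points that are not deep satisfy (B) for any $S\supseteq S''$. Proposition 5 therefore applies to $S=S'\cup S''$.

It remains to count $S''$. Each $p\in S''$ has an associated ball in $F$ of radius $\eta\delta\mu$ that misses $\mathcal U$ and lies within distance $2\delta R$ of $p$. All these balls are contained in
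$$E_\delta=\{x\in F:0<{\rm dist}(x,\mathcal U)\le2\delta R\}.$$
A given point belongs to at most $(1+8R/\mu)^n$ of them, by comparing volumes: the corresponding points $p$ are $\delta\mu/2$-separated and lie in a ball of radius $2\delta R$. Writing $V_n$ for the volume of the unit ball, we get
$$|S''|\,V_n(\eta\delta\mu)^n\le(1+8R/\mu)^n\,{\rm vol}(E_\delta).$$
The bounded sets $E_\delta$ decrease to the empty set as $\delta\to0$, so $\delta^n|S''|\to0$. Hence
$$\limsup_{\delta\to0}\delta^n|S|\le(1-2\eta)^{-n}\kappa_nW(\mathcal U).$$
Since $\eta$ was arbitrary, the theorem follows. ∎

## VI. Conclusions and Outlook

We determined the sample complexity of overestimating the $\mathcal L_2$-gain to within one sample on closed convex and on radial input sets. On closed convex sets, we determined the sample complexity of approximation exactly, and found that it never exceeds that of gain estimation. On general compact sets of positive volume, the two have the same leading term. The qualitative equivalence of [6] is therefore an equality up to one sample in the convex case, and an asymptotic equality in the full generality of (1).

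Several questions remain. We do not know the best constant in place of $1/2$ for shells, or whether a universal constant exists for all radial sets. Our bounds count experiments and do not address the cost of computing a smallest cover. Finally, it would be interesting to know whether comparably exact results hold for passivity indices or for noisy measurements.
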